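# The Value of Information Games with Independent States

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Kai's information game two players fix their sequences of actions in advance. The payoff is the information that the first gains on the grade of the second, minus the information gained in the other direction. We ask whether the game of infinite duration has a value in mixed strategies. Suppose that the states are independent given the grades and actions, and that the action sets are finite, or compact with densities depending continuously in $L^1$ on the actions. We prove that the value exists, that it is the limit of the finite-horizon values, and that a single strategy guarantees it up to $\varepsilon$ at all long horizons. Stationarity is not needed. The proof rests on a minimax theorem for continuous functions of finitely many infinite products. In stationary games with finite action sets the values converge at rate $1/\log T$, and this rate is sharp. With Markov states the value may fail to exist.

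## 1. Introduction.

Kai [6] studied games in which each player has a hidden grade and the players compete for information. If $I_1^T$ and $I_2^T$ are the amounts they have gained by time $T$, the payoff is $I^T=I_1^T-I_2^T$. He observed that, with finite action sets, each finite horizon gives a matrix game with a mixed value $v_T$. His definition of optimality, however, concerns $I^\infty$. He found optimal strategies for one family of normal distributions, under the restriction that all grades act alike. We ask the general question: *does $I^\infty$ have a value in mixed strategies, and is this value the limit of $v_T$?*

There is reason to doubt it. The payoff is in general neither upper nor lower semicontinuous, and such games can lack a value (Sion and Wolfe [14]). Moreover, a strategy in [6] is a sequence of actions which cannot react to the opponent. The determinacy theorems of Martin [8] and Shmaya [13], which need monitoring, therefore do not apply.

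Gimbert, Renault, Sorin, Venel and Zielonka [4] proved, without any monitoring assumption, that the value exists for the supremum of stage payoffs and for recursive games with nonnegative payoffs. They also present Shmaya's example of an unmonitored recursive game with payoffs of both signs and no value. Venel [18] obtained a uniform value for finite state-blind games with commuting transitions, and Chatterjee, Lurie, Saona and Ziliotto [3] for hidden games with a Doeblin condition. In both papers the players observe and react to each other's actions. Particular classes without such observation were treated by Mertens and Zamir [9], Sorin [15], and Rosenberg, Solan and Vieille [12]. In the games of [9] and [15] the finite-horizon values converge, but the maxmin and minmax can differ.

We show that independence of the states is enough for a positive answer, under the compactness and continuity conditions stated in the abstract. The reason is that the payoff can then be approximated by linear combinations of infinite products with factors in $[0,1]$. Theorem 1 says that all such games have a uniform value, provided the factors are continuous on compact action sets. It allows coefficients of both signs and an entirely different stage game at each time. To our knowledge it is new even for finite action sets.

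Three known devices enter its proof: the energy increment argument of Szemerédi [16], a classification by finite statistics like that of Hatami, Lovász and Szegedy [5], and Büchi's use of Ramsey's theorem on intervals of time [2]. The main new step is that a player needs only a bounded amount of correlation between simultaneous games, however many actions they have (Lemma 1). The sparse strategies of Lipton and Young [7], by comparison, grow with the number of actions.

In 2.2 we prove the minimax theorem, and in 2.3 we apply it to information games. In 2.4 we find the sharp rate for finite stationary games. In 2.5 we let the players draw inferences from each other's strategies. Section 3 treats coalitions.

## 2. 2-person information games.

### 2.1. Definitions.

The grades $\theta_1,\theta_2$ of the players P-1 and P-2 are independent, with a common law $p$ on $\{1,\dots,m\}$, where all $p_i>0$. Logarithms are to base 2. A player of grade $i$ has the action set $A_i$.

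A pure strategy of P-1 is a sequence $x=(x_t)_{t\ge1}$ with $x_t=(x_{t1},\dots,x_{tm})\in X_t\subset A_1\times\dots\times A_m$. At time $t$ he takes the action $x_{ti}$ if his grade is $i$. Strategies $y$ of P-2, with $y_t\in Y_t$, are defined likewise. Taking the full product for $X_t$ and $Y_t$ gives the grand strategies of [6], and taking the diagonal gives the restricted class of [6, Theorem 5]. A mixed strategy is a Borel probability on pure strategies.

The states are *independent* if, given grades $(k,l)$ and the actions, they are independent, $s_0$ has a density $f^0_{kl}$, and $s_t$ has a density $f^t_{kl}(\cdot\,;a,b)$ depending only on the actions $a,b$ at time $t$. As in [6], this density is taken to be zero if $a\notin A_k$ or $b\notin A_l$. We use the following condition.

**(C)** The sets $X_t,Y_t$ are nonempty compact metric spaces, and each map $(x_t,y_t)\mapsto f^t_{kl}(\cdot\,;x_{ti},y_{tj})$ is continuous into $L^1$.

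It holds whenever the action sets are finite. It also holds in the normal models of [6] when the actions lie in a common interval $[\alpha,\beta]$ with $\alpha>0$.

Let the true grades be $(i,j)$, and put $\xi_T=(s_0,\dots,s_T)$. The posterior of P-1 is

$$\pi_k=\frac{p_k\phi^{ij}_{ik}}{\sum_l p_l\phi^{ij}_{il}},\qquad\text{where}\quad \phi^{ij}_{kl}(\xi_T)=f^0_{kl}(s_0)\prod_{t=1}^T f^t_{kl}(s_t;x_{ti},y_{tj}). \tag{1}$$

His information is

$$I_1^T(x,y)=H(p)-\sum_{i,j}p_ip_j\int H(\pi)\,\phi^{ij}_{ij}\,d\xi_T ,\tag{2}$$

where $H$ is entropy. The quantity $I_2^T$ is defined symmetrically, and $I^T=I_1^T-I_2^T$.

Let $(u_T)$ be uniformly bounded Borel payoffs which converge pointwise to $u_\infty$. We call $v$ their *uniform value* if for every $\varepsilon>0$ there are mixed strategies $\mu,\nu$ and a time $T_0$ such that

$$u_T(\mu,y)\ge v-\varepsilon,\qquad u_T(x,\nu)\le v+\varepsilon\qquad\text{for all }x,\ y\text{ and }T_0\le T\le\infty .$$

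Then $v$ is the value of $u_\infty$ and the limit of the values $v_T$ of $u_T$. Having a uniform value is preserved under approximation that is uniform in $(T,x,y)$, because the values of the approximating families form a Cauchy sequence.

### 2.2. A minimax theorem for multiplicative payoffs.

Vectors will be multiplied coordinatewise. A *block* $\Gamma$ consists of nonempty finite sets $X,Y$ and a map $\kappa:X\times Y\to[0,1]^d$, extended bilinearly to mixed strategies. The product $\Gamma_1\cdots\Gamma_n$ is the block with sets $\prod X_s$, $\prod Y_s$ and map $\prod_s\kappa_s(x_s,y_s)$.

Fix $c\in\mathbb R^d$ with $\sum|c_l|\le1$. The payoff in a block is $c\cdot\kappa$, and a mixed strategy $\mu$ of P-1 guarantees

$$w(\mu)=\min_y c\cdot\kappa(\mu,y).$$

We often use the inequality

$$\Big|\prod_s a_s-\prod_s b_s\Big|\le\sum_s|a_s-b_s|\qquad(a_s,b_s\in[0,1]).\tag{3}$$

**Lemma 1.** For all $d,n$ and $\varepsilon>0$ there is a number $R=R(d,n,\varepsilon)$ with the following property. For every mixed strategy $\mu$ in a product of $n$ blocks there is a mixture of $R$ product measures,

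$$\mu'=\sum_{z=1}^R\lambda_z\,\mu_{z,1}\otimes\dots\otimes\mu_{z,n},$$

which has the same marginal as $\mu$ on each $X_s$ and satisfies $w(\mu')\ge w(\mu)-\varepsilon$.

*Proof.* Put $\eta=\varepsilon/(6n)$ and let $x$ have law $\mu$. For a random variable $W$ defined jointly with $x$, let $\mu^W$ be the strategy which draws $W$ and then draws the $x_s$ independently from their conditional laws given $W$. It has the same marginals as $\mu$.

All norms below are $L^2$ norms. We use one consequence of Pythagoras' theorem. If $\mathcal A\subset\mathcal A'$ are $\sigma$-fields, $\|g-E[g|\mathcal A]\|>2\eta$, and $g$ is within $\eta$ of an $\mathcal A'$-measurable function, then

$$\|E[g|\mathcal A']\|^2-\|E[g|\mathcal A]\|^2>3\eta^2.\tag{4}$$

*Step 1: one strategy of the opponent.* Fix a mixed strategy $\nu$ of P-2, and let $y$ have law $\nu$, independently of $x$. We construct functions $P=P(x)$ and $Q=Q(y)$ such that each of the $nd$ functions $f=\kappa_{s,l}(x_s,y_s)$ satisfies

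$$\|E[f|x,Q]-E[f|P,Q]\|\le2\eta,\qquad \|E[f|P,y]-E[f|P,Q]\|\le2\eta .\tag{5}$$

Start with constant $P$ and $Q$. If the first inequality fails for some $f$, append to $P$ the numbers $\lfloor E[f|x,Q=q]/\eta\rfloor$ for all values $q$ of $Q$. If the second fails, refine $Q$ in the symmetric way. By (4), each refinement raises $\sum_f\|E[f|P,Q]\|^2$ by more than $3\eta^2$. This sum is at most $nd$, so the process stops. The final $P$ takes at most $R_0$ values, where $R_0$ depends only on $d,n,\varepsilon$.

Define $\nu^Q$ in the same way as $\mu^W$. Then

$$c\cdot\kappa(\mu,\nu^Q)=\sum_lc_l\,E\prod_sE[\kappa_{s,l}|x,Q],\qquad c\cdot\kappa(\mu^P,\nu)=\sum_lc_l\,E\prod_sE[\kappa_{s,l}|P,y].$$

The first quantity is at least $w(\mu)$. By (3) and (5), the second is at least $w(\mu)-4n\eta$.

*Step 2: all strategies of the opponent.* Apply the minimax theorem to the matrix $c\cdot\kappa(\mu^P,y)$, whose rows are the maps $P:X\to\{1,\dots,R_0\}$. By Step 1 there is a random map $P$, independent of $x$, such that $W=(P,P(x))$ satisfies $w(\mu^W)\ge w(\mu)-4n\eta$.

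*Step 3: reducing the number of values.* For a function $Z$ of $W$ put

$$\mathcal E(Z)=\sum_i\|E[e_i(x)|Z]\|^2,$$

where $(e_i)$ is an orthonormal basis of $L^2(\mu)$. This is a squared Hilbert–Schmidt norm, so it does not depend on the basis. For a fixed map $P$, conditioning on $P(x)$ is an orthogonal projection of rank at most $R_0$. Hence $\mathcal E(Z)\le\mathcal E(W)\le R_0$.

Start with constant $Z$. If some $f:X\to[0,1]$ has $\|E[f|W]-E[f|Z]\|>2\eta$, append $\lfloor E[f|W]/\eta\rfloor$ to $Z$. Take a basis with $e_1=f/\|f\|$. Since $\|f\|\le1$, (4) shows that $\mathcal E(Z)$ rises by more than $3\eta^2$.

The process stops after at most $R_0/(3\eta^2)$ refinements. The final $Z$ takes a number of values bounded in terms of $d,n,\varepsilon$, and $\|E[f|W]-E[f|Z]\|\le2\eta$ for every $f:X\to[0,1]$. Apply this to the functions $\kappa_{s,l}(\cdot,y_s)$. By (3), $w(\mu^Z)\ge w(\mu^W)-2n\eta$. Take $\mu'=\mu^Z$. ∎

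We next sort all blocks into finitely many classes. Given $r$ and $\eta$, partition $[0,1]^{rd}$ into finitely many cubes of side at most $\eta$. For an $r$-tuple $(\mu_z)$ of mixed strategies of P-1 in a block, put

$$C((\mu_z))=\{(\kappa(\mu_z,\nu))_{z\le r}:\ \nu\text{ a mixed strategy of P-2}\}.$$

The *trace* of the tuple is the set of cubes that this set meets. The *$(r,\eta)$-colour* of the block is the set of traces of all its $r$-tuples. There are finitely many colours.

If two blocks have the same colour, each tuple $(\mu_z)$ in the first has a *substitute* $(\mu'_z)$ in the second, meaning a tuple with the same trace. Every point of $C((\mu'_z))$ is then within $\eta$ of a point of $C((\mu_z))$ in the maximum norm. By (3), substituting one block and its tuple in a strategy $\sum_z\lambda_z\bigotimes_s\mu_{z,s}$ lowers the guarantee by at most $\eta$.

**Lemma 2.** For all $d$, $n\ge2$ and $\varepsilon>0$ there is a finite colouring of blocks with the following property. Let $\Gamma_1,\dots,\Gamma_n$ and their product $\Gamma_1\cdots\Gamma_n$ all have the same colour. Let $\Gamma_0$ be any block and $\mu$ a mixed strategy in $\Gamma_0\Gamma_1$. Then there is a mixed strategy $\mu'$ in $\Gamma_0\Gamma_1\cdots\Gamma_n$ such that:

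(i) $\mu'$ and $\mu$ have the same marginal on $X_0$;

(ii) $w(\mu')\ge w(\mu)-\varepsilon$;

(iii) the marginal $\mu''$ of $\mu'$ in $\Gamma_0\cdots\Gamma_{n-1}$ satisfies $w(\mu'')\ge w(\mu)-\varepsilon-\frac1{n-1}$.

*Proof.* Use the $(r,\eta)$-colour with $\eta=\varepsilon/(n+3)$ and $r=\max\{R(d,2,\eta),R(d,n+1,\eta)\}$.

First apply Lemma 1 to $\mu$. Then replace the resulting tuple in $\Gamma_1$ by a substitute in $\Gamma_1\cdots\Gamma_n$. Finally apply Lemma 1 to the $n+1$ blocks. We obtain a strategy

$$\sum_{z=1}^r\lambda_z\,\mu_{z,0}\otimes\dots\otimes\mu_{z,n}$$

which satisfies (i) and guarantees at least $w(\mu)-3\eta$.

For $1\le s,j\le n$, let $(\mu^s_{z,j})_z$ be a substitute in $\Gamma_s$ for $(\mu_{z,j})_z$. The strategy $\mu'$ draws $z$ from $\lambda$ and, independently, a uniform permutation $\tau$ of $\{1,\dots,n\}$. It then plays

$$\mu_{z,0}\otimes\mu^1_{z,\tau(1)}\otimes\dots\otimes\mu^n_{z,\tau(n)}.$$

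It satisfies (i).

Fix $y_0,\dots,y_n$, and put $a_z=\kappa_0(\mu_{z,0},y_0)$ and $a_z^{s,j}=\kappa_s(\mu^s_{z,j},y_s)$. For every $s$, the point $(a_z^{s,j})_z$ is within $\eta$ of $C((\mu_{z,j})_z)$. Hence for *every* map $\sigma:\{1,\dots,n\}\to\{1,\dots,n\}$, injective or not,

$$\sum_z\lambda_z\,c\cdot\Big(a_z\prod_{j=1}^na_z^{\sigma(j),j}\Big)\ge w(\mu)-\varepsilon.\tag{6}$$

Taking $\sigma=\tau^{-1}$ and averaging gives (ii).

For (iii), let $J$ be uniform on $\{1,\dots,n-1\}$ and independent of $\tau$. Take $\sigma(\tau(s))=s$ for $s<n$, and $\sigma(\tau(n))=J$. The average of the left side of (6) is the payoff of $\mu''$ against $(y_0,\dots,y_{n-1})$, except for the extra factor $a_z^{J,\tau(n)}$.

Fix $z$ and a coordinate $l$, and write $b_s=a_{z,l}^{s,\tau(s)}$. Removing the extra factor changes the expected product in this coordinate by at most

$$E\Big[(1-a_{z,l}^{J,\tau(n)})\prod_{s<n,\ s\ne J}b_s\Big]=E\Big[(1-b_J)\prod_{s<n,\ s\ne J}b_s\Big]\le\frac1{n-1}.$$

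The equality holds because exchanging $\tau(J)$ and $\tau(n)$ preserves the law of $(\tau,J)$. The inequality holds because $\sum_{j<n}(1-b_j)\prod_{s<n,\,s\ne j}b_s$ is the probability that exactly one of $n-1$ independent events fails. This proves (iii). ∎

**Theorem 1.** Let $X_t,Y_t$ $(t\ge0)$ be nonempty compact metric spaces. Let $\kappa_t:X_t\times Y_t\to[0,1]^d$ and $F:[0,1]^d\to\mathbb R$ be continuous. Then the payoffs

$$u_T(x,y)=F\Big(\prod_{t=0}^T\kappa_t(x_t,y_t)\Big)$$

have a uniform value.

*Proof.* We may approximate $F$ by a polynomial. Each monomial is again a product over $t$ of continuous $[0,1]$-valued factors. After enlarging $d$ and scaling, we may therefore assume $F(a)=c\cdot a$ with $\sum|c_l|\le1$.

For any $\eta>0$ there are Borel maps of $X_t$ and $Y_t$ onto finite subsets which change $\kappa_t$ by at most $\eta2^{-t}$. By (3) they change every $u_T$ by at most $2\eta$. So we may also assume that all $X_t,Y_t$ are finite.

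Put $\bar v=\limsup v_T$ and fix $\varepsilon>0$. Write $\Gamma(S,T]$ for the product of the stages $S+1,\dots,T$. For $j\ge1$, let $\chi_j$ be the colouring of Lemma 2 with parameters $n_j=j+2$ and $\varepsilon2^{-j}$. By Ramsey's theorem there are infinite sets

$$\{T:v_T>\bar v-\varepsilon\}\supset M_1\supset M_2\supset\cdots$$

such that all blocks $\Gamma(S,T]$ with $S<T$ in $M_j$ have the same $\chi_j$-colour.

Choose $S_1<T_1$ in $M_1$, and let $\mu_1$ be optimal for the horizon $T_1$. Suppose that $S_j<T_j$ in $M_j$ and a strategy $\mu_j$ for the horizon $T_j$ have been chosen. Put $t_0=S_j$ and $t_1=T_j$, and choose later times $t_2<\dots<t_{n_j}$ in $M_{j+1}$. Apply Lemma 2 to $\mu_j$, with $\Gamma_0$ the product of the stages up to $t_0$ and $\Gamma_s=\Gamma(t_{s-1},t_s]$. Call the resulting strategy $\mu_{j+1}$, and put $S_{j+1}=t_{n_j-1}$ and $T_{j+1}=t_{n_j}$. Both times lie in $M_{j+1}$, because $n_j\ge3$.

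By (i), $\mu_{j+1}$ and $\mu_j$ agree on the stages up to $S_j$, and $S_j$ increases to infinity. Kolmogorov's theorem gives a mixed strategy $\mu$ which agrees with every $\mu_j$ up to time $S_j$. By (ii) and (iii),

$$u_{S_{j+1}}(\mu,y)\ge\bar v-2\varepsilon-\frac1{j+1}\qquad\text{for all }y.$$

Bounded convergence now gives

$$u_\infty(\mu,y)\ge\bar v-2\varepsilon\qquad\text{for all }y.\tag{7}$$

We claim that $\mu$ guarantees $\bar v-3\varepsilon$ at all large finite horizons. Otherwise there are $U_k\to\infty$ and strategies $y^k$ with $u_{U_k}(\mu,y^k)<\bar v-3\varepsilon$. Passing to a subsequence, we may assume that $y^k$ converges coordinatewise to some $y$. Let $\hat y^k$ follow $y^k$ up to time $U_k$ and $y$ afterwards. For fixed $x$, the $l$-th products in $u_{U_k}(x,y^k)$ and $u_\infty(x,\hat y^k)$ differ by

$$\prod_{t\le U_k}\kappa_{t,l}(x_t,y^k_t)\cdot\Big(1-\prod_{t>U_k}\kappa_{t,l}(x_t,y_t)\Big).$$

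If $\prod_t\kappa_{t,l}(x_t,y_t)>0$, the second factor tends to $0$. Otherwise the first factor tends to $0$, since it is eventually bounded by each partial product along $(x,y)$. Hence $u_\infty(\mu,\hat y^k)<\bar v-2\varepsilon$ for large $k$, contrary to (7).

The claim shows in particular that $v_T\to\bar v$. The same argument with the players exchanged and $c$ replaced by $-c$ supplies the strategy of P-2. ∎

### 2.3. Existence of the value when the states are independent.

Let $\Delta_n$ be the simplex of probability vectors in $\mathbb R^n$. For $\psi\in C(\Delta_n)$ and nonnegative integrable functions $g=(g_1,\dots,g_n)$, put

$$\psi[g]=\int\Big(\sum_kg_k\Big)\,\psi\Big(g\big/\sum_kg_k\Big),$$

the integrand being $0$ where all $g_k$ vanish. If $\sum_k\int g_k\le1$, then $|\psi[g]|\le\max|\psi|$.

For $\alpha\in\Delta_n$ let $\pi^\alpha=\prod_k\pi_k^{\alpha_k}$, with $0^0=1$. The choice $\psi(\pi)=\pi^\alpha$ gives the Hellinger transform $h_\alpha(g)=\int\prod_kg_k^{\alpha_k}$. When each $\int g_k\le1$, Hölder's inequality gives

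$$0\le h_\alpha(g)\le1,\qquad |h_\alpha(g)-h_\alpha(g')|\le\sum_{k:\,\alpha_k>0}\|g_k-g'_k\|_1^{\alpha_k}\tag{8}$$

for any second family $g'$ of the same kind. The next lemma is a form of the classical fact that Hellinger transforms determine an experiment (see [17]).

**Lemma 3.** The functions $\pi\mapsto\pi^\alpha$, $\alpha\in\Delta_n$, span a dense subspace of $C(\Delta_n)$.

*Proof.* Let a finite signed measure $\lambda$ annihilate all these functions. We show by downward induction on $|K|$ that $\lambda$ vanishes on the set $O_K$ of vectors with support exactly $K$. If $\alpha$ has support $K$, the induction hypothesis gives $\int_{O_K}\pi^\alpha\,d\lambda=0$. This settles the case $|K|=1$. Otherwise fix $k\in K$ and write

$$\pi^\alpha=\pi_k\exp\sum_{l\in K\setminus\{k\}}\alpha_l\ln(\pi_l/\pi_k).$$

The map $\pi\mapsto(\ln(\pi_l/\pi_k))_l$ is a homeomorphism of $O_K$ onto $\mathbb R^{|K|-1}$. The image of $\pi_k\lambda$ under it has a Laplace transform which converges absolutely and vanishes on an open set. So this image is zero. The Hahn–Banach theorem completes the proof. ∎

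**Theorem 2.** If the states are independent and (C) holds, then $I^\infty=\lim I^T$ exists and the information game has a uniform value $v$. In particular, over mixed strategies,

$$\sup_\mu\inf_\nu I^\infty(\mu,\nu)=\inf_\nu\sup_\mu I^\infty(\mu,\nu)=\lim_{T\to\infty}v_T .$$

*Proof.* Fix $(i,j)$, and put $g_k=p_k\phi^{ij}_{ik}$ and $\psi(\pi)=\pi_jH(\pi)$. The integral in (2) equals $\psi[g]/p_j$. By Lemma 3 it can be approximated, uniformly in $(T,x,y)$, by linear combinations of the quantities

$$h_\alpha(g)=p^\alpha\,h_\alpha\big((f^0_{ik})_k\big)\prod_{t=1}^Th_\alpha\big((f^t_{ik}(\cdot\,;x_{ti},y_{tj}))_k\big).$$

By (8) and (C), the factors are continuous and lie in $[0,1]$. The same holds for the terms of $I_2^T$. Thus $I^T$ is a uniform limit of payoffs covered by Theorem 1, with trivial moves at time $0$. Both assertions follow. ∎

Independence cannot be replaced by the Markov property. The following example adapts the "pick the largest integer" construction of [4, Example 1].

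**Example 1.** Let a grade be a pair of independent fair signs, and let the actions be $0$ and $1$. Let $t_1,t_2\le\infty$ be the first times at which P-1 and P-2 play $1$. The state records which players have already played $1$. At time $t_1$ it also displays the first sign of $\theta_2$ if $t_1\le t_2$, and both signs if $t_1>t_2$. The symmetric rule applies at time $t_2$. Coding these labels by integers and adding uniform noise on $[0,1)$ gives a stationary Markov process with densities.

For given action sequences the limiting payoff is $1$ if $t_2<t_1<\infty$ or $t_1<t_2=\infty$. It is $-1$ in the symmetric cases and $0$ if $t_1=t_2$. Against any mixed strategy, a sufficiently late finite time wins with probability close to $1$. So the lower value is $-1$ and the upper value is $1$.

### 2.4. The speed of convergence in stationary games.

We call a game with independent states *finite and stationary* if, for $t\ge1$, the sets $X_t=X$ and $Y_t=Y$ are fixed finite sets and the densities do not depend on $t$. Then $I^T(x,y)=\Phi(N)$ is a function of the counts

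$$N_{ab}=\#\{1\le t\le T:\ x_t=a,\ y_t=b\},\qquad a\in X,\ b\in Y,$$

and $|\Phi|\le\log m$. In this subsection $C$ denotes constants depending only on the game. The next lemma uses the square-root estimate of Rényi [11], on which [6] is also based.

**Lemma 4.** In a finite stationary game there is $\rho\in(0,1)$ such that

$$|\Phi(N)-\Phi(N')|\le C\sum_{(a,b):\,N_{ab}\ne N'_{ab}}\rho^{\min(N_{ab},N'_{ab})}.$$

*Proof.* It suffices to change one count $N_{ab}$ and to consider the term $(i,j)$ of (2). Let $K$ be the set of $k$ for which $f_{ik}(\cdot\,;a_i,b_j)=f_{ij}(\cdot\,;a_i,b_j)$ almost everywhere. Choose $\rho\in(0,1)$ at least as large as $\int\sqrt{ff'}$ for all pairs of distinct densities in the game. For $k\notin K$,

$$E\sqrt{\pi_k}\le E\sqrt{\pi_k/\pi_j}\le\sqrt{p_k/p_j}\;\rho^{N_{ab}}.$$

Let $\pi^K$ be $\pi$ conditioned on $K$, and put $e=1-\pi(K)$. The grouping rule for entropy gives

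$$|H(\pi)-H(\pi^K)|\le H(e,1-e)+e\log m\le C\sum_{k\notin K}\sqrt{\pi_k}.$$

The observations made under $(a,b)$ cancel from $\pi^K$. So $EH(\pi)$ is within $C\rho^{N_{ab}}$ of a quantity that does not depend on $N_{ab}$. ∎

**Theorem 3.** In a finite stationary game, for every $M\ge2$, each player has one mixed strategy which guarantees $v_M$ up to $C/\log M$ at all horizons $M\le T\le\infty$. In particular,

$$|v_M-v|\le C/\log M .$$

*Proof.* We treat P-1 and may assume that $M$ is large. Average an optimal strategy for the horizon $M$ over all permutations of time. This gives an optimal strategy $\tilde\mu$ which draws counts $(n_a)_{a\in X}$ with sum $M$ and arranges them uniformly at random into a sequence $\tilde x$.

Let $\mathcal L$ be the set of powers of 2 between $|X|$ and $\sqrt M$. Given $L\in\mathcal L$, call $a$ *rare* if $n_a<M/L$ and *frequent* otherwise. The total count $M'$ of the frequent actions is at least $M/|X|$. Define a strategy $\mu^L$ as follows. Draw $\tilde x$ and keep its rare actions in their places. At every other time, before or after $M$, independently play a frequent action $a$ with probability $n_a/M'$. Call the resulting sequence $x$.

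Fix a finite $T\ge M$ and a strategy $y$. Let $D_b$ consist of the first $L$ times in $[1,T]$ at which $y$ plays $b$, or of all such times if there are fewer. Put $D=\bigcup_bD_b$, so that $|D|\le|Y|L\le M$. Choose an injection $\varphi:D\to[1,M]$ which fixes the points of $D\cap[1,M]$. Define a strategy $\tilde y$ for the horizon $M$ by

$$\tilde y_{\varphi(t)}=y_t\quad(t\in D),\qquad \tilde y_t=y_t\quad(t\in[1,M]\setminus\varphi(D)).$$

It does not depend on $(n_a)$. If $|D_b|<L$, then $\tilde y$ plays $b$ exactly on $\varphi(D_b)$.

Condition on $(n_a)$. Let $G$ be the event that no rare action of $\tilde x$ falls in $\varphi(D)$. Its complement has probability at most $|Y|L\sum_{a\text{ rare}}n_a/M$.

Now condition also on the placement of the rare actions, and suppose $G$ holds. Then $(\tilde x_{\varphi(t)})_{t\in D}$ is a sample without replacement from the $M'$ frequent items, and $(x_t)_{t\in D}$ is a sample with replacement. We can couple $x$ and $\tilde x$, keeping the rare actions common, so that these samples agree except with probability $|D|^2/M'\le CL^2/M$.

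Suppose that $G$ holds and the samples agree. Compare the counts of $(x,y)$ up to $T$ with those of $(\tilde x,\tilde y)$ up to $M$. They coincide at $(a,b)$ if $a$ is rare or $|D_b|<L$. In the remaining case both are at least $\#\{t\in D_b:x_t=a\}$. Given $G$, this number is binomial with parameters $L$ and $n_a/M'\ge n_a/M$. Lemma 4 therefore yields

$$I^T(\mu^L,y)\ge v_M-C\,E\Big[\frac{L^2}M+\sum_a\omega\Big(\frac{Ln_a}M\Big)\Big],$$

where $\omega(z)=z$ for $z<1$ and $\omega(z)=e^{-(1-\rho)z}$ for $z\ge1$.

We have $\sum_{L\in\mathcal L}L^2/M\le2$, and $\sum_{j\in\mathbb Z}\omega(2^jz)$ is bounded uniformly in $z\ge0$. So choosing $L$ uniformly from $\mathcal L$ guarantees $v_M-C/|\mathcal L|\ge v_M-C'/\log M$. This strategy does not depend on $T$, and the case $T=\infty$ follows by bounded convergence. ∎

**Example 2.** Let $\theta_i=(\theta_i',\theta_i'')$ be a pair of independent fair signs, and let the actions be $0$ and $1$, chosen independently of the grade. The state $s_0$ carries no information. Under actions $(a,b)$, let $s_t\in\mathbb R^3$ be normal with identity covariance and mean

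$$(a\theta_2',\ ab\,\theta_2'',\ 2ab\,\theta_1'').$$

**Proposition 1.** In Example 2, $v=1$, and $1-v_T$ lies between two positive multiples of $1/\log T$ for $T\ge2$.

*Proof.* Let $J(n)$ be the information on a fair sign $\theta$ contained in $\sqrt n\,\theta$ plus a standard normal variable. It increases strictly from $J(0)=0$ to $J(\infty)=1$. Let $n$ count the times with $a=1$, and $N$ the times with $a=b=1$. The payoff is

$$J(n)-\delta(N),\qquad \delta(N)=J(4N)-J(N)\ge0 .$$

Here $\delta(0)=\delta(\infty)=0$ and $\delta(1)>0$. By the estimate in Lemma 4, $\delta(N)\le1-J(N)\le C\rho^N$.

In the infinite game let P-1 draw $j$ uniformly from $\{1,\dots,K\}$ and then play $1$ independently with probability $2^{-j}$ at each time. Then $n=\infty$ almost surely. If P-2 plays $1$ infinitely often, then $\delta(N)=0$ almost surely. If he does so $r<\infty$ times, then

$$E[\delta(N)\,|\,j]\le C\min\{r2^{-j},\,e^{-(1-\rho)r2^{-j}}\}.$$

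The sum of these bounds over $j$ is bounded uniformly in $r$. So P-1 guarantees $1-C/K$, and $v=1$. Theorem 3 gives $1-v_T\le C/\log T$.

For the horizon $T$, let P-2 use the same kind of strategy with $K=\lceil\log T\rceil+1$. If $n=0$, the payoff is $0$. If $1\le n\le T$, some $j\le K$ has $\frac14<n2^{-j}\le\frac12$. Given that $j$, the probability of $N=1$ is $n2^{-j}(1-2^{-j})^{n-1}\ge\frac18$. Hence $v_T\le1-\delta(1)/(8K)$. ∎

**Remarks.** (a) In Example 2 no pure strategy of P-1 guarantees more than $1-\delta(1)$, and no mixed strategy guarantees exactly $1$. Indeed, P-2 can play $1$ just once, at a time when P-1 plays $1$ with positive probability. So both the mixing and the $\varepsilon$ in Theorem 2 are needed.

(b) The same example shows that $I^\infty$ need not be semicontinuous. A lone $1$ of P-1, postponed to infinity against the constant $0$, earns $J(1)$, while the limit earns $0$. A lone $1$ of P-2, postponed against the constant $1$, gives $1-\delta(1)$, while the limit gives $1$.

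### 2.5. Players who draw inferences from the strategies.

Formula (1) uses the opponent's actions only through the densities and their feasibility. A player who knows the opponent's strategy could infer more. We show that the value also exists under this convention.

Let all grades have the same compact metric action set $A$. A strategy is now a family $\mu=(\mu_1,\dots,\mu_m)$ of laws on $A^{\mathbb N}$, one for each grade. Let $\mathcal O_T$ consist of all actions and states up to time $T$. The payoff is the difference of mutual informations

$$B^T(\mu,\nu)=I(\theta_2;\mathcal O_T|\theta_1)-I(\theta_1;\mathcal O_T|\theta_2)=H(\theta_1|\theta_2,\mathcal O_T)-H(\theta_2|\theta_1,\mathcal O_T).$$

It is not bilinear, so in the definition of the uniform value the guarantees must now hold against all families of the opponent. The proof uses the splitting of beliefs of Aumann and Maschler [1].

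**Theorem 4.** Let the states be independent, let all grades have the same compact metric action set, and let each $f^t_{kl}(\cdot\,;a,b)$ be continuous in $(a,b)$ as an element of $L^1$. Then $(B^T)$ has a uniform value.

*Proof.* For $q,q'\in\Delta_m$ and fixed action sequences $a,b$, let $g_T$ be $H(\theta_1|\theta_2,\xi_T)-H(\theta_2|\theta_1,\xi_T)$ computed under the prior $q\otimes q'$. Then $|g_T|\le\log m$. Also $g_T=\psi[(q_iq_j'\phi_{ij})_{ij}]$ for a fixed $\psi\in C(\Delta_{m^2})$, where $\phi_{ij}$ is the density of $\xi_T$ under the grades $(i,j)$.

Consider an auxiliary game. At time $0$, P-1 chooses $q$ and $\zeta\in[-\Lambda,\Lambda]^m$, and P-2 chooses $q'$ and $\zeta'\in[-\Lambda,\Lambda]^m$. They also choose $a$ and $b$. The payoff is

$$g_T+\zeta\cdot(q'-p)+\zeta'\cdot(q-p).$$

The last two terms depend only on time $0$. By Lemma 3 and Theorem 1, as in the proof of Theorem 2, this game has a uniform value $V_\Lambda$. The choice $q=p$, $\zeta=0$ shows that $V_\Lambda\ge-\log m$.

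Take a strategy of P-1 which guarantees $V_\Lambda-\varepsilon$ at all large horizons, where $\varepsilon\le1$. Testing it against $q'=p$ and the best $\zeta'$ gives

$$\|Eq-p\|_1\le(2\log m+1)/\Lambda.$$

Testing it with $\zeta'=0$ gives $Eg_T\ge V_\Lambda-\varepsilon$ against every law of $(q',b)$ with $Eq'=p$.

Put $\gamma=(2\log m+1)/(\Lambda\min_ip_i)$, and take $\Lambda$ so large that $\gamma<1$. Then $q^0=(p-(1-\gamma)Eq)/\gamma$ belongs to $\Delta_m$. With probability $\gamma$, replace $(q,a)$ by $q^0$ and a fixed sequence. Now $Eq=p$, and the guarantee falls by at most $2\gamma\log m$. Draw $\theta_1$ from $q$, so that $\theta_1$ has law $p$. Let $\mu_i$ be the conditional law of $a$ given $\theta_1=i$.

Fix a family $\nu$ and a large finite $T$. Let $q'$ be the conditional law of $\theta_2$ given $b_1,\dots,b_T$, so that $Eq'=p$. Then

$$Eg_T=H(\theta_1|\theta_2,\mathcal O_T,q,a)-H(\theta_2|\theta_1,\mathcal O_T,q,a).$$

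The first entropy is at most $H(\theta_1|\theta_2,\mathcal O_T)$. The second equals $H(\theta_2|\theta_1,\mathcal O_T)$, because given $(\theta_1,a_1,\dots,a_T)$ the pair $(q,a)$ is independent of $(\theta_2,b_1,\dots,b_T,\xi_T)$. Therefore

$$B^T(\mu,\nu)\ge V_\Lambda-\varepsilon-2\gamma\log m .$$

The case $T=\infty$ follows by martingale convergence.

The symmetric bound holds for P-2. Since $\gamma\to0$ as $\Lambda\to\infty$, the two bounds force $V_\Lambda$ to converge, and its limit is the uniform value. ∎

## 3. n-person information games.

Let $n$ players have independent grades with law $p$, and let a group $K$ play against its complement $K^c$. As in [6, 3.2], the members of a group share their grades. Each group chooses a sequence of joint actions, one for each vector of its members' grades, and may randomize jointly. We assume that the states are independent and that (C) holds for the joint actions.

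Let $\omega$ be the true vector of grades. The posterior of $K$ is carried by the vectors $\omega'$ which agree with $\omega$ on $K$. It is proportional to $g_{\omega'}=P(\omega')\phi_{\omega'}$, where $\phi_{\omega'}$ is the density of the states under $\omega'$ and the actions actually taken. For $l\notin K$, the information $I_K^T(\theta_l)$ is $H(p)$ minus the expected entropy of the $l$-th marginal of this posterior.

**Theorem 5.** Under these assumptions, for any real weights $\gamma_l$, the payoffs

$$\sum_{l\notin K}\gamma_lI_K^T(\theta_l)-\sum_{l\in K}\gamma_lI_{K^c}^T(\theta_l)$$

have a uniform value.

*Proof.* Given $\omega$, the expected entropy equals $\psi[g]/P(\omega)$, where $\psi(\pi)$ is $\pi_\omega$ times the entropy of the $l$-th marginal of $\pi$. This function is continuous, and each $h_\alpha(g)$ factorizes over time. Lemma 3 and Theorem 1 apply as in Theorem 2. ∎

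Thus what a group can secure equals what its complement can hold it to. This gives the cooperative game a characteristic function in the sense of von Neumann and Morgenstern [10].

## 4. Notes and remarks.

A strategy that is $\varepsilon$-optimal at every long horizon is also nearly optimal when the payoffs $u_T$ are averaged over a long period or discounted slowly. Theorem 1 therefore has consequences outside information games. Consider a finite stochastic game in which neither the state nor the opponent's actions are observed and the stage payoff depends only on the state. Suppose the transition matrices are simultaneously diagonalizable with nonnegative eigenvalues. The expected payoff at time $T$ is then a linear combination of products of eigenvalues, so the game has a uniform value in the usual sense.

The proof of Theorem 1 uses Ramsey's theorem and gives no rate. The explicit strategies of Theorem 3 are available only for finite stationary games. Example 2 explains why convergence can be slow even though posterior entropies decay exponentially under an informative pair of actions. A player can choose the frequency of a rare action on any of about $\log T$ scales, and the opponent guesses the scale with probability of order $1/\log T$.

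Two questions remain open. We do not know whether the value exists for Markov states with densities bounded above and away from zero, a condition which excludes Example 1. Nor do we know whether non-cooperative $n$-person information games with independent states always have $\varepsilon$-equilibria. Lemma 1 preserves what a strategy guarantees, but it need not preserve the payoff of an equilibrium.
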